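\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\IIE}{\mathrm{IIE}}
\newcommand{\IDE}{\mathrm{IDE}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{How Far Can a Mediation Effect Move? Sharp Bounds for Direct and Indirect Effects along Nested Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analysts who adjust for a learned representation often enlarge it step by step and watch the adjusted effect. We ask how far the population value of a mediation effect can move in total during such a sweep. Suppose that the outcome lies in $[0,1]$ and that exposure and mediator probabilities are at least $\eps$, and put $L=\log(1/\eps)$. The total movement is then bounded, whatever the number of covariates or steps, and we determine its maximum as $\eps\to0$. The benchmark for the average treatment effect is $L/2$. For natural direct and indirect effects the maximum is asymptotic to $L^2/2$. For interventional indirect and direct effects it is $L^2/2$ and $3L^2/4$ with a binary intermediate confounder, and $L^3/4$ and $L^3/2$ with an unrestricted one. With $k$ confounder levels its order is $L^2\min(\log 2k,L)$, uniformly in $k$. This is also the order of the largest number of sign reversals of a small fixed size, and that many reversals can occur while the adjusted total effect is asymptotically constant. If only mediator density ratios are bounded, there is no bound, even when the exposure is randomized and every representation is a valid adjustment set.
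\end{abstract}

\noindent\textbf{Keywords:} mediation analysis; interventional effects; intermediate confounding; representation learning; positivity; Simpson's paradox; martingale inequalities

\section{Introduction}

An analyst who compresses a health record before adjusting for it must decide how much to keep. A common response is to repeat the analysis with more principal components, further modalities, or deeper trees, and to inspect the resulting path of estimates. Some confounder-selection methods are built on the stability of this path \citep{loh2021}. For interventional direct and indirect effects \citep{vanderweele2014,diaz2021}, \citet{cao2026} gives conditions under which a representation preserves identification, shows that they are stronger than those for total effects, and recommends a sweep over latent dimensions as a diagnostic. In one setting of that paper's simulation, the bias of the indirect effect at dimensions 1, 2, 4, and 8 is 0.076, 0.132, 0.186, and 0.127. The effect moves away from the truth and then turns back.

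Those encoders were trained separately, but an effect can turn back even when each representation contains the previous one. How much movement can added information alone produce? Signs alone are unconstrained, since Simpson's paradox can be repeated any number of times \citep{pearl2014,dai2025}. The question is whether the reversals can remain large, and whether the answer for mediation differs from the answer for a total effect.

Existing quantitative results compare two adjustment sets. \citet{christgau2024} compare their efficiency, \citet{melnychuk2024} bound the bias that a representation induces in conditional effects, and \citet{chernozhukov2021} bound omitted-variable bias by a product of two $L_2$ distances. Summing the last bound over nested sets by Cauchy--Schwarz limits the movement of an average treatment effect to $O(\eps^{-1/2})$ when propensities are at least $\eps$. \citet{damour2021} show that such overlap caps the information that any number of covariates can carry about the exposure, a fact that we also use. We know of no earlier bound on the cumulative movement of a mediation effect.

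We make three contributions. First, we find the exact order of the largest total movement of interventional direct and indirect effects, for every number of levels of the intermediate confounder. Second, we find the leading constants when that confounder is absent, binary as in \citet{cao2026}, or unrestricted (Section~\ref{sec:theory}). Third, we find the order of the largest number of sizeable sign reversals in a sweep, and show that a stable total effect does not reduce it (Section~\ref{sec:diagnostics}).

\section{Setup and estimands}

\subsection{Data and adjusted effects}

We use the notation of \citet{cao2026}. The data consist of covariates $W$, an exposure $A\in\{0,1\}$, an intermediate confounder $Z$, a mediator $M$, and an outcome $Y\in[0,1]$. The variables $W,Z,M$ take values in standard Borel spaces. A representation is a measurable function $\phi=\phi(W)$.

Given $\phi$, let $g(a\mid\phi)$ be the exposure probability and $q(\cdot\mid a,\phi)$ the law of $Z$ in arm $a$. Let $p(m\mid a,z,\phi)$ and $\bar p(m\mid a,\phi)$ be the mediator densities, with and without conditioning on $Z$, with respect to a measure $\nu$. Let $\mu_a(\phi)=\E(Y\mid A=a,\phi)$ and $b(a,z,m,\phi)=\E(Y\mid a,z,m,\phi)$. Define
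\[
\psi_\phi(a)=\E\,\mu_a(\phi),\qquad
\theta_\phi(a,a^*)=\E\iint b(a,z,m,\phi)\,q(dz\mid a,\phi)\,\bar p(m\mid a^*,\phi)\,\nu(dm).
\]
The adjusted total, indirect, and direct effects are
\[
\tau_\phi=\psi_\phi(1)-\psi_\phi(0),\qquad
\IIE_\phi=\theta_\phi(1,1)-\theta_\phi(1,0),\qquad
\IDE_\phi=\theta_\phi(1,0)-\theta_\phi(0,0).
\]
These are the limits of consistent estimators that use $\phi$ as the adjustment set. For constant $Z$, the last two are the usual formulas for natural effects, and $\theta_\phi(a,a)=\psi_\phi(a)$.

Our upper bounds require no causal assumption. Every law that we construct can be generated by structural equations with independent errors, so the effects adjusted for $W$ are causal in the examples.

\subsection{Positivity and nested representations}

\begin{assumption}[$\eps$-positivity]\label{ass:pos}
Almost surely, $g(a\mid W)\ge\eps$ for both $a$, and, for some choice of $\nu$, $\eps\le p(m\mid a,z,W)\le1$ for all $a,z,m$.
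\end{assumption}

A discrete mediator meets the second condition if every level has conditional probability at least $\eps$. A continuous mediator meets it if all its conditional densities lie between a common envelope and $\eps$ times that envelope. Nothing is assumed about $q$. Both conditions pass to every representation, because its $g$ and $p$ are conditional averages of those of $W$. Throughout, $L=\log(1/\eps)$.

\begin{definition}[Variation along a chain]
A \emph{chain} is a finite sequence $\phi_0,\ldots,\phi_N$ of representations, each a function of the next. The variation of an effect $\Psi$ along it is
\[
\TV(\Psi)=\sum_{n=1}^N|\Psi_{\phi_n}-\Psi_{\phi_{n-1}}|.
\]
Let $V_k(\Psi;\eps)$ be its supremum over all chains, of any length, and all laws that satisfy Assumption~\ref{ass:pos} and in which $Z$ takes at most $k$ values. For $k=\infty$, $Z$ is unrestricted.
\end{definition}

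Adding covariates, principal components, or frozen modality-specific encoders one at a time produces a chain.

\section{How far can an adjusted effect move?}
\label{sec:theory}

\subsection{The total effect as a benchmark}

\begin{proposition}[Total effects]\label{prop:ate}
For every $k$, $V_k(\tau;\eps)=\{1/2+o(1)\}L$ as $\eps\to0$.
\end{proposition}

We include this only for comparison. It is close to classical facts about bounded martingales, namely $H^1$--BMO duality \citep{garsia1973} and the sharp exponential estimates of \citet{burkholder1984}.

\subsection{Direct and indirect effects}

Under Assumption~\ref{ass:pos}, the inverse probability weight for $\theta(a,a^*)$ is at most $\eps^{-2}$. Proposition~\ref{prop:ate} might therefore suggest a variation of order $\log\eps^{-2}=2L$. The true order is larger.

\begin{theorem}[Maximal variation of mediation effects]\label{thm:main}\leavevmode
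\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There are absolute constants $c,C,\eps_0>0$ such that, for $\Psi\in\{\IIE,\IDE\}$, all $\eps\le\eps_0$, and all $1\le k\le\infty$,
\[
c\,L^2\min(\log2k,L)\le V_k(\Psi;\eps)\le C\,L^2\min(\log2k,L).
\]
\item As $\eps\to0$, the maximal variation is $1+o(1)$ times the following.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & No $Z$ ($k=1$) & Binary $Z$ ($k=2$) & Unrestricted $Z$ ($k=\infty$)\\
\midrule
$V_k(\IIE;\eps)$ & $L^2/2$ & $L^2/2$ & $L^3/4$\\
$V_k(\IDE;\eps)$ & $L^2/2$ & $3L^2/4$ & $L^3/2$\\
\bottomrule
\end{tabular}
\end{center}
\end{enumerate}
The lower bounds hold with binary $Y$, finite-valued $W,Z,M$, and chains that run from a constant to $W$.
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\begin{remark}[Why the logarithms multiply]
The extremal laws combine three mechanisms. First, the outcome mean of a sparse cell can be pushed up or down by moving a few of its patients to a new stratum. Each push shrinks the cell by a constant factor, so positivity allows about $L$ pushes. Second, the weight that $\theta(1,0)$ gives to an exposed cell is determined by the unexposed arm. Splitting off a few unexposed patients moves that weight from an exhausted cell to an unused one, and this too can be done about $L$ times. Third, the weights $q\times\bar p$ treat $Z$ and $M$ as independent within a stratum. Revealing information that the two share moves the weight again, without changing the propensity. Only the third mechanism needs an intermediate confounder.
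\end{remark}

\subsection{Bounded density ratios are not sufficient}

Estimation theory for a fixed adjustment set commonly bounds ratios of mediator densities at the same value of $W$. That condition does not pass to representations, and it cannot replace Assumption~\ref{ass:pos}.

\begin{proposition}[Arbitrary paths]\label{prop:ratio}
Let $t_0,\ldots,t_N\in[-1/3,1/3]$ and $\delta>0$. There are a causal model and a chain ending at $W$ such that $g\equiv1/2$, $p(m\mid a,z,W)\le2p(m\mid a',z',W)$ for all arguments, the exchangeability and positivity conditions that identify interventional effects hold given each $\phi_n$, and $|\IIE_{\phi_n}-t_n|\le\delta$ for every $n$.
\end{proposition}

No confounding bias is involved. The movement comes from the dependence of the estimand on the covariates that define the random mediator draw, which \citet{cao2026} points out. \citet{miles2023} discusses other consequences of drawing the mediator independently of $Z$.

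\section{Diagnostics}
\label{sec:diagnostics}

Say that a chain contains $R$ \emph{reversals of size $\delta$} if it has a subchain of $R+1$ representations along which $\Psi_\phi$ is alternately at least $\delta$ and at most $-\delta$.

\begin{corollary}[Repeated Simpson reversals]\label{cor:rev}
There is an absolute $\delta_0>0$ such that the following holds for each fixed $\delta\in(0,\delta_0]$ as $\eps\to0$, uniformly in $k$. Under Assumption~\ref{ass:pos}, the largest number of reversals of size $\delta$ has order $L$ for $\tau$, and order $L^2\min(\log2k,L)$ for each of $\IIE$ and $\IDE$. The latter order is attained along chains with $\TV(\tau)\to0$.
\end{corollary}

A flat path for the total effect therefore does not improve the worst-case order for its decomposition. The upper bounds also matter for stopping rules. Consider a rule that adds features for as long as some available feature changes the population effect by at least $\delta$. It stops within $V_k(\Psi;\eps)/\delta$ steps, however large the dictionary of features. This follows from positivity alone, whether or not any representation removes confounding, so termination does not certify sufficiency.

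\section{Discussion}

Positivity limits the total movement of an adjusted effect, and the limit depends on the estimand. Its order is $L$ for a treatment comparison, $L^2$ for a decomposition through a mediator, and $L^3$ when the decomposition allows a rich intermediate confounder. This gives a quantitative sense in which mediation is more sensitive to the representation than treatment comparison is.

The results have limitations. They concern population values and nested representations, so sampling error and separate retraining can add further movement. They are worst-case statements, and the extremal mediators have a number of levels that grows as $\eps\to0$. The constants are asymptotic and should not be read as numerical bounds at conventional trimming thresholds. Assumption~\ref{ass:pos} excludes untruncated Gaussian location models for the mediator. Finally, for finite $k\ge3$ the theorem gives the order but not the leading constant.

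\appendix

\section{Proofs of the upper bounds}
\label{app:upper}

We use the special-function method of \citet{burkholder1984}. The logarithmic transform in Lemma~\ref{lem:transfer} is in the spirit of the theory of BMO martingales under a change of measure \citep{kazamaki1994}. Fix $s\in(0,1/2]$. We let $\eps\to0$ first and $s\to0$ afterwards. In this appendix, constants in $O(\cdot)$ depend only on $s$.

\paragraph{Reduction to a continuous martingale.}
Discretize $Z$ and $M$ along increasing finite partitions that generate their $\sigma$-fields. This preserves Assumption~\ref{ass:pos}. For each $\phi$, the discretized outcome regressions converge almost surely to $b$, by martingale convergence. They are integrated against a fixed measure whose density with respect to the observed law is at most $\eps^{-2}$, so the discretized $\theta_\phi$ converges. We may thus take $Z$ and $M$ finite. We may also replace $Y$ by a Bernoulli variable with mean $Y$.

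Let $X_n$ be the conditional probability vector of $(A,Z,M,Y)$ given $\phi_n$. It is a martingale in the polytope defined by Assumption~\ref{ass:pos}. Each functional has the form $\Psi_{\phi_n}=\E\,T(X_n)$, with $T$ continuous on that polytope and smooth where all cells are positive. Mixing in an arbitrarily small amount of a fixed positive vector from the polytope, we may assume that all cells are bounded away from zero.

Let $B$ be a Brownian motion started at time $-1$. Generate each $X_n$ from its conditional law given $X_0,\ldots,X_{n-1}$, using $B_n-B_{n-1}$ as the source of randomness. Then $X(t)=\E(X_N\mid B_u,u\le t)$ is a continuous martingale in the same convex set, with $X(n)=X_n$. By martingale representation and It\^o's formula, a smooth function $F$ of $X(t)$ satisfies $dF=\dot F\,dB+\D F\,dt$ for processes $\dot F$ and $\D F$, and the stochastic integral is a true martingale. Write $\I(G)=\E\int_0^NG\,dt$. Then
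\begin{equation}\label{eq:ito}
\I(\D F)=\E F(X_N)-\E F(X_0),\qquad \TV(\Psi)\le\I|\D T|.
\end{equation}

\paragraph{Drifts of the nuisance functions.}
We treat $\theta(1,a)$. Bounds for $\theta(0,0)$ follow by exchanging the arms. Regard $g_a=g(a)$, $\mu_a$, $q=q(z\mid1)$, $p=p(m\mid1,z)$, $\bar p_a=\bar p(m\mid a)$, and $b=b(1,z,m)$ as functions of $X(t)$. All sums over $m$ carry the weights $\nu(m)$. Put
\[
\gamma_a=\dot g_a/g_a,\quad \zeta=\dot q/q,\quad \sigma=\dot p/p,\quad \xi_a=\dot{\bar p}_a/\bar p_a,\qquad \D_aF=\D F+\gamma_a\dot F.
\]
Both $\D$ and $\D_a$ obey the rules $\D(FG)=F\D G+G\D F+\dot F\dot G$ and $\D\varphi(F)=\varphi'(F)\D F+\frac12\varphi''(F)\dot F^2$. If $u>0$ and $uF$ are martingales, then $\D F=-\dot F\dot u/u$. Taking $u=g_a$, $g_1q$, and $g_1qp$ gives
\begin{equation}\label{eq:drifts}
\D_a\mu_a=\D_a\bar p_a=\D_1q=0,\qquad \D_1p=-p\sigma\zeta,\qquad \D_1b=-\dot b(\zeta+\sigma).
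\end{equation}
Let $\Gamma_a=\frac12\I(\gamma_a^2)$. Since $\D(-\log g_a)=\gamma_a^2/2$ and $\eps/2\le g_0g_1\le1/4$,
\begin{equation}\label{eq:budget}
\Gamma_0+\Gamma_1\le L.
\end{equation}

For $x\in[0,1]$, put $y=(1-s)(2x-1)$ and $h(x)=\{-\log(1-|y|)-|y|\}/\{2(1-s)\}$. This function is $C^2$, nonnegative, and $O(1)$. It satisfies $1+|h'|=1/(1-|y|)$ and $h''=2(1-s)/(1-|y|)^2$. The arithmetic--geometric mean inequality gives, for all real $\beta,\omega$,
\begin{equation}\label{eq:h}
|\beta\omega|\le\frac{\omega^2}{4(1-s)}+h'(x)\beta\omega+\tfrac12h''(x)\beta^2.
\end{equation}

\paragraph{Proposition~\ref{prop:ate}, upper bound.}
With $\beta=\dot\mu_a$ and $\omega=-\gamma_a$, \eqref{eq:h} reads $|\D\mu_a|\le\gamma_a^2/\{4(1-s)\}+\D h(\mu_a)$. Hence
\begin{equation}\label{eq:psi}
\TV\{\psi(a)\}\le\frac{\Gamma_a}{2(1-s)}+O(1).
\end{equation}
Sum over $a$ and use \eqref{eq:budget}.

\begin{lemma}[Weighted drift bound]\label{lem:transfer}
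Let $c>0$, and let $w_i>0$ and $r_i\in[c,Cc]$ be finitely many smooth functions of $X(t)$. For either $a$,
\[
\I\sum_iw_i\frac{-\D_ar_i}{r_i}\le\frac12\I\sum_iw_i\Big(\frac{\dot w_i}{w_i}-\gamma_a\Big)^2+\log C\,\Big\{\sup\sum_iw_i+\I\sum_i(\D w_i)_+\Big\}.
\]
\end{lemma}

\begin{proof}
Let $F=-\sum_iw_i\log(r_i/c)$, $\beta_i=\dot r_i/r_i$, and $\chi_i=\dot w_i/w_i-\gamma_a$. Then
\[
\D F=\sum_iw_i\Big(\frac{-\D_ar_i}{r_i}+\tfrac12\beta_i^2-\beta_i\chi_i\Big)-\sum_i\log(r_i/c)\,\D w_i.
\]
Now use $\frac12\beta_i^2-\beta_i\chi_i\ge-\frac12\chi_i^2$, $0\le\log(r_i/c)\le\log C$, and \eqref{eq:ito}.
\end{proof}

\paragraph{Entropy estimates.}
Suppose that $\D_aF\ge0$ and $F\in[F_0-\ell,F_0]$, with $\ell>0$. Lemma~\ref{lem:transfer} with $w=1$ and $r=s\ell+F_0-F$ gives
\begin{equation}\label{eq:one}
\I(\D_aF)\le(1+s)\,\ell\,\{\Gamma_a+O(1)\}.
\end{equation}
Put $\lambda(x)=\log x+(1+s)L$, which lies in $[sL,(1+s)L]$ for $x\in[\eps,1]$. We apply \eqref{eq:one} to three functions.
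\begin{center}
\begin{tabular}{lll}
\toprule
$F$ & $\ell$ & Drift\\
\midrule
$\sum_zq\log q$ & $\log k$ & $\D_1F=\frac12\sum_zq\zeta^2$\\
$\sum_m\bar p_a\log\bar p_a$ & $L$ & $\D_aF=\frac12\sum_m\bar p_a\xi_a^2$\\
$\sum_m\bar p_a\lambda(\bar p_a)^2$ & $(1+s)^2L^2$ & $\D_aF=\sum_m\bar p_a\{\lambda(\bar p_a)+1\}\xi_a^2$\\
\bottomrule
\end{tabular}
\end{center}
Together with \eqref{eq:budget}, and noting that $\zeta=0$ if $k=1$, this yields
\begin{gather}
\I\sum_zq\zeta^2=O(L\log k),\qquad \I\sum_m\bar p_a\xi_a^2=O(L^2),\label{eq:energy}\\
\I\sum_a\sum_m\bar p_a\lambda(\bar p_a)\xi_a^2\le(1+s)^3L^3+O(L^2).\label{eq:energy3}
\end{gather}

\paragraph{Theorem~\ref{thm:main}: unrestricted $Z$.}
For each $m$, let
\[
v=\sum_zqb,\qquad r=\sum_zq\{\lambda(p)-2(1-s)h(b)\},\qquad \pi=\bar p_0+\bar p_1,\qquad w=\pi\lambda(\pi).
\]
By \eqref{eq:drifts}, $\D_1v=-\sum_zq\dot b\sigma$. By \eqref{eq:drifts} and \eqref{eq:h} with $\omega=-\sigma$,
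\[
-\D_1r=\sum_zq\Big[\tfrac12\sigma^2+2(1-s)\big\{-h'(b)\dot b\sigma+\tfrac12h''(b)\dot b^2\big\}\Big]\ge2(1-s)|\D_1v|.
\]
For large $L$ we have $r\ge sL/2$. Jensen's inequality gives $r\le\lambda(\bar p_1)$, so $r\le(1+s)L$ and $w/r\ge\pi$. With $H=\I\sum_m\pi|\D_1v|$, Lemma~\ref{lem:transfer} gives
\begin{equation}\label{eq:H}
2(1-s)H\le\frac12\I\sum_mw\Big(\frac{\dot w}{w}-\gamma_1\Big)^2+O\Big(L+\I\sum_m|\D w|\Big).
\end{equation}

To bound the right side, note that
\[
\dot\pi^2\le\Big\{\sum_a\frac{\bar p_a}{\lambda(\bar p_a)}\Big\}\sum_a\bar p_a\lambda(\bar p_a)\xi_a^2,\qquad
\frac{\lambda(\pi)}{\pi}\sum_a\frac{\bar p_a}{\lambda(\bar p_a)}=1+\sum_a\frac{\bar p_a}{\pi}\frac{\log(\pi/\bar p_a)}{\lambda(\bar p_a)}\le1+\frac{\log2}{sL}.
\]
Since $\dot w=\{\lambda(\pi)+1\}\dot\pi$, \eqref{eq:energy3} gives $\I\sum_m\dot w^2/w\le(1+s)^3L^3+O(L^2)$. Also $\I\sum_mw\gamma_1^2=O(L^2)$. Finally,
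\[
\D w=-\{\lambda(\pi)+1\}\sum_a\bar p_a\xi_a\gamma_a+\frac{\dot\pi^2}{2\pi},\qquad \frac{\dot\pi^2}{\pi}\le\sum_a\bar p_a\xi_a^2,
\]
so $\I\sum_m|\D w|=O(L^{5/2})$ by \eqref{eq:budget}, \eqref{eq:energy}, and Cauchy--Schwarz. Substitution in \eqref{eq:H} yields
\[
H\le\frac{(1+s)^3}{4(1-s)}L^3+O(L^{5/2}).
\]

The functional $\theta(1,a)$ corresponds to $T=\sum_m\bar p_av$. For smooth $\varphi$,
\[
\D\sum_m\bar p_a\varphi(v)=\sum_m\bar p_a\Big[\varphi'(v)\{\D_1v+\dot v(\xi_a-\gamma_1)\}+\tfrac12\varphi''(v)\dot v^2-\varphi(v)\xi_a\gamma_a\Big].
\]
Let $U=\I\sum_m\bar p_a\dot v^2$, which is finite. Since $v\in[0,1]$, the choice $\varphi(v)=v^2$ gives $U\le1+2H+O(L\sqrt U)+O(L^{3/2})$, so $U=O(L^3)$. The choice $\varphi(v)=v$ then gives
\[
\TV\{\theta(1,0)\}+\TV\{\theta(1,1)\}\le H+O(L^{5/2}).
\]
Letting $s\to0$ proves $V_\infty(\IIE;\eps)\le\{1/4+o(1)\}L^3$. The same bound applies to $\theta(0,0)$, so $V_\infty(\IDE;\eps)\le\{1/2+o(1)\}L^3$.

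\paragraph{Theorem~\ref{thm:main}: at most $k$ levels.}
Fix $a$ and drop it from $\bar p_a$ and $\xi_a$. Write $\langle G\rangle=\sum_{z,m}q\bar p\,G$, so that $T=\langle b\rangle$. Put
\[
\omega=\xi-\sigma-\gamma_1,\qquad e=\zeta\xi-\zeta\gamma_1-\xi\gamma_a,\qquad Q_z=\sum_m\bar p(\xi-\sigma)^2.
\]
By \eqref{eq:drifts}, $\D\langle\varphi(b)\rangle=\langle\varphi'(b)\dot b\omega+\frac12\varphi''(b)\dot b^2+\varphi(b)e\rangle$. Applying this to $\varphi(b)=b$ and $\varphi=h$, and using \eqref{eq:h}, we get
\[
|\D T|\le\frac{\langle\omega^2\rangle}{4(1-s)}+\D\langle h(b)\rangle+O(\langle|e|\rangle).
\]
Cauchy--Schwarz, \eqref{eq:budget}, and \eqref{eq:energy} give $\I\langle|e|\rangle=O(L^{3/2}\log2k)$. Since $\omega^2\le(1+s)(\xi-\sigma)^2+(1+1/s)\gamma_1^2$,
\begin{equation}\label{eq:TVQ}
\TV\{\theta(1,a)\}\le\frac{1+s}{4(1-s)}\,\I\sum_zqQ_z+O(L^{3/2}\log2k).
\end{equation}

Let $K_z=\sum_m\bar p\log(\bar p/p)\in[0,L]$ and $\eta=\gamma_a-\gamma_1-\zeta$. We have $\D_a\bar p=0$, $\D_ap=p\sigma\eta$, and $\sum_m\bar p\xi=0$. Therefore
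\[
\D_aK_z=\tfrac12Q_z+\eta\sum_m\bar p(\xi-\sigma)\ge\frac{1-s}{2}Q_z-\frac{\eta^2}{2s}.
\]
Suppose that functions $w_z,r_z$ satisfy
\begin{equation}\label{eq:adm}
r_z\in[sL,(1+s)L],\qquad -\D_ar_z=\D_aK_z,\qquad \frac{w_z}{r_z}\ge\frac{q}{(1+s)L}.
\end{equation}
Lemma~\ref{lem:transfer} then bounds $\I\sum_zqQ_z$ by $2(1+s)L\Lambda/(1-s)$, where
\[
\Lambda=\frac12\I\sum_zw_z\Big(\frac{\dot w_z}{w_z}-\gamma_a\Big)^2+\log(1+1/s)\Big\{\sup\sum_zw_z+\I\sum_z(\D w_z)_+\Big\}+\frac{\I\sum_zw_z\eta^2}{2s^2L}.
\]
By \eqref{eq:TVQ},
\begin{equation}\label{eq:Lambda}
\TV\{\theta(1,a)\}\le\Big(\frac{1+s}{1-s}\Big)^2\,\frac{L\Lambda}{2}+O(L^{3/2}\log2k).
\end{equation}
Take $w_z=q$ and $r_z=(1+s)L-K_z$. Then $\D w_z=-q\zeta\gamma_1$, and \eqref{eq:energy} gives $\Lambda=O(L\log2k)$. With $s=1/2$, this and the bound for unrestricted $Z$ prove the upper bound in part (a).

\paragraph{Theorem~\ref{thm:main}: the constants for $k\le2$.}
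We choose better weights in \eqref{eq:adm}. Write $\iota_s$ for a quantity that depends only on $s$ and tends to zero with $s$. We have $\D_1q^s=-\frac12s(1-s)q^s\zeta^2$. Applying \eqref{eq:one} to $-q^s$ gives the first inequality below, and completing the square in $\zeta$ gives the other two:
\begin{equation}\label{eq:power}
s^2\,\I(q^s\zeta^2)\le6sL+O(1),\qquad \D q^s\le s\gamma_1^2,\qquad \D_0q^s\le s(\gamma_0-\gamma_1)^2.
\end{equation}
Both choices below have $w_z=O(q^s)$, so the last term of $\Lambda$ is $O(1)$.

For $a=0$, take $r_z=(1+s)L-K_z$ and $w_z=g_1q+g_0q^s\ge q$. Since $g_1q$ is a martingale, $\D w_z=g_0\D_0q^s$. By \eqref{eq:power}, the middle term of $\Lambda$ is at most $\iota_sL+O(1)$. Cauchy--Schwarz gives
\[
w_z\Big(\frac{\dot w_z}{w_z}-\gamma_0\Big)^2\le g_1q(\gamma_1+\zeta-\gamma_0)^2+s^2q^s\zeta^2.
\]
Applying \eqref{eq:ito} to $g_1q\log(g_1q)$ shows that $\I\{g_1q(\gamma_1+\zeta)^2\}=O(1)$. As $\sum_zg_1q\le1$, we obtain $\Lambda\le\Gamma_0+\iota_sL+O(\sqrt L)$.

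For $a=1$, we have $\bar p=\sum_zqp$, so convexity of relative entropy gives $K_z\le(1-q)L$. Take
\[
r_z=(1+s-q)L-K_z,\qquad w_z=\alpha_sq^s,\qquad \alpha_s=\max_{0\le x\le1}x^{1-s}(1+s-x)=\tfrac14+\iota_s.
\]
These satisfy \eqref{eq:adm}. The middle term of $\Lambda$ is again at most $\iota_sL+O(1)$. The first term is $\frac12\alpha_s\I\sum_zq^s(s\zeta-\gamma_1)^2$, with at most two summands. By \eqref{eq:power}, $\Lambda\le\Gamma_1/2+\iota_sL+O(\sqrt L)$.

Substituting in \eqref{eq:Lambda} and letting $s\to0$ gives, uniformly over laws and chains,
\[
\TV\{\theta(1,0)\}\le\tfrac12L\Gamma_0+o(L^2),\qquad \TV\{\theta(a,a)\}\le\tfrac14L\Gamma_a+o(L^2).
\]
By \eqref{eq:budget}, these imply the bounds $L^2/2$ and $3L^2/4$ for $k=2$. For $k=1$, the variation of $\theta(a,a)=\psi(a)$ is $O(L)$ by \eqref{eq:psi}, which gives $L^2/2$ for both effects.

\section{Proofs of the lower bounds}
\label{app:lower}

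Fix $f\in(0,1/10]$ and put
\[
\kappa=\eps^f,\qquad \rho=1-e^{-f},\qquad \Delta=\tfrac12\tanh(f/2),\qquad J=\lfloor(1-2f)L/f\rfloor.
\]
Then $\kappa e^{-fJ}\ge\eps^{1-f}$. We let $\eps\to0$ first. Afterwards we let $f\to0$, so that $\rho\sim f$ and $\Delta\sim f/4$. All error terms are uniform over steps and realizations, and $u\gg v$ means $v/u\to0$.

\paragraph{From states to chains.}
Let $Z$ be finite, let $Y$ be binary, and let $M$ have $R=o(1/\eps)$ levels, one of which is called $0$. A \emph{state} $x$ is a nonnegative measure on the cells $(a,z,m,y)$. We write $x(z)$, $x(a,z)$, and $x(a,z,m)$ for its margins and $|x|$ for its mass. For $\Psi\in\{\tau,\IIE,\IDE\}$, let $\Psi(x)$ be the effect under the law $x/|x|$ with no covariates.

Define a linear smoothing map $\mathsf K$ in two steps. First add $2\eps\,x(z)$ to each triple $(a,z,0)$, and call the result $x'$. Then add $2\eps\,x'(a,z)$ to each triple $(a,z,m)$. All added mass is split equally between $y=0$ and $y=1$. For $x\ne0$ and small $\eps$, the state $\mathsf Kx$ has
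\[
g\ge\frac{2\eps}{1+4\eps}\ge\eps,\qquad p\ge\frac{2\eps}{1+2\eps R}\ge\eps,
\]
where $p$ is taken to be uniform at null values of $z$. The next lemma is a form of the splitting argument of \citet{aumann1995}.

\begin{lemma}[Realization]\label{lem:real}
Let $x_0,\ldots,x_N$ be random states with finitely many possible values, all of mass $1+o(1)$, with $x_0$ deterministic. Suppose that $\E(x_{n+1}\mid x_0,\ldots,x_n)\le x_n$ in every cell. Then there are a law satisfying Assumption~\ref{ass:pos} and a chain from a constant to $W$ such that, for each $\Psi\in\{\tau,\IIE,\IDE\}$,
\[
\Psi_{\phi_n}=\E\Big\{\frac{|x_n|}{|x_0|}\Psi(\mathsf Kx_n)\Big\}+e_n,\qquad e_0=0,\qquad \sum_n|e_n-e_{n-1}|=o(1).
\]
\end{lemma}

\begin{proof}
Put $x_{N+1}=0$. The values of $W$ are the histories $\mathbf h=(x_0,\ldots,x_j)$, for $0\le j\le N$. On the event $W=\mathbf h$, give $(A,Z,M,Y)$ the measure
\[
\Prob(\mathbf h)\,\mathsf K\{x_j-\E(x_{j+1}\mid\mathbf h)\}/|\mathsf Kx_0|.
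\]
These measures sum to a probability law, and smoothing ensures Assumption~\ref{ass:pos}. Let $\phi_n$ truncate the history after index $n$. By telescoping, the stratum of $\phi_n$ given by a history ending at index $n$ has measure $\Prob(\mathbf h)\mathsf Kx_n/|\mathsf Kx_0|$. Since $|\mathsf Kx|/|x|$ is constant, these strata give the stated expectation. A shorter history is a stratum that is never split again, so it contributes to only one increment of $e_n$. Such histories have total probability at most $1-\E|x_N|/|x_0|=o(1)$, and $|\Psi|\le1$.
\end{proof}

\paragraph{Runs.}
A state is \emph{balanced} if every triple $(a,z,m)$ has equal mass at $y=1$ and $y=0$. A \emph{run of length $n$} on a set $\mathcal C$ of triples starts from a balanced state and changes only those triples. At step $i=1,\ldots,n$, the masses at $(y=1,y=0)$ are their starting values multiplied by
\[
(e^{-f(i-1)},e^{-fi})\quad\text{if $i+a$ is even},\qquad (e^{-fi},e^{-f(i-1)})\quad\text{if $i+a$ is odd}.
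\]
A closing step sets both factors to $e^{-fn}$ and restores balance. No mass increases during a run. The outcome mean on $\mathcal C$ alternates between $\frac12+\Delta$ and $\frac12-\Delta$, with opposite phases in the two arms.

\paragraph{Proposition~\ref{prop:ate}, lower bound.}
Take $Z$ and $M$ constant. Start from the balanced state with mass $1$ in arm 0 and mass $\kappa$ in arm 1, and perform a run of length $J$ on arm 1. That arm keeps mass $\gg\eps$. By Lemma~\ref{lem:real}, $\tau_{\phi_n}$ alternates between $\pm\Delta+o(1)$. Hence $\TV(\tau)\ge\{2\Delta-o(1)\}J$, and letting $f\to0$ gives $L/2$.

\paragraph{A common scheme for Theorem~\ref{thm:main}.}
Apart from $0$, the mediator levels form $J$ blocks. Block $j$ consists of levels $(j,l)$. The initial state is balanced and is the sum of a \emph{heavy} and a \emph{light} part, supported on disjoint sets of triples.

One arm is \emph{common}: it has heavy mass $1$, all at level $0$. The other is \emph{rare}: it has heavy mass $c_j=\kappa\rho e^{-f(j-1)}$ in block $j$, and $\kappa e^{-fJ}$ at level $0$. Put $c_{aj}=1$ for the common arm and $c_{aj}=c_j$ for the rare arm. There are $J$ rounds. Round $j$ performs runs on light triples of block $j$ and ends by deleting all mass in that block. During round $j$, block $j$ therefore holds the fraction $\rho$ of the rare arm's heavy mass.

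Each construction will have the following properties.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The light part is a fraction $O(\kappa L^2)$ of each arm.
\item If $x(z)>0$, then $x(a,z)\gg\eps\,x(z)$ for both $a$.
\item During a run on $\mathcal C$, $x(a,z,m)\gg\eps\,x(a,z)$ for every triple in $\mathcal C$ with $x(z)>0$.
\end{enumerate}
By (i), every state has mass $1+o(1)$. By (i) and (ii), the distributions $q$ and $\bar p$ of $\mathsf Kx$ are within $o(1)$ in total variation of those of the heavy part. By (iii), smoothing changes the outcome means on $\mathcal C$ by $o(1)$. All other outcome means are exactly $1/2$. At the steps of a run, Lemma~\ref{lem:real} thus gives
\begin{equation}\label{eq:amp}
\begin{aligned}
\IIE_\phi&=\pm\Delta\sum_{(1,z,m)\in\mathcal C}q(z\mid1)\{\bar p(m\mid1)-\bar p(m\mid0)\}+o(1),\\
\IDE_\phi&=\pm\Delta\sum_{(a,z,m)\in\mathcal C}q(z\mid a)\,\bar p(m\mid0)+o(1).
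\end{aligned}
\end{equation}
Here the signs alternate, $q$ and $\bar p$ refer to the heavy part, and the sums are averaged over the randomness of the construction. Call the absolute value of a leading term its \emph{amplitude}. A run of length $n\ge1$ and amplitude $\alpha$ contributes at least $(n-1)\{2\alpha-o(1)\}$ to the variation.

\paragraph{Construction for $k\in\{1,2\}$.}
Let arm 0 be rare, and let $z,l\in\{1,\ldots,k\}$. Divide all heavy mass equally among the values of $z$. In block $j$, place it on the triples $(0,z,(j,z))$. Give every other triple $(a,z,(j,l))$ light mass $\kappa c_{aj}$. Round $j$ has one run of length $J$, on all light triples of block $j$.

Here $R=O(L)$, and (i)--(iii) follow from $\kappa e^{-fJ}\ge\eps^{1-f}$. In \eqref{eq:amp}, the light triples of arm 1 have total weight $\rho$, and those of arm 0 have total weight $(1-1/k)\rho$. The amplitudes are therefore $\rho\Delta$ for $\IIE$ and $(2-1/k)\rho\Delta$ for $\IDE$. There are $J$ runs, so
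\[
\TV(\IIE)\ge\{2\rho\Delta-o(1)\}J^2,\qquad \TV(\IDE)\ge\{2(2-1/k)\rho\Delta-o(1)\}J^2.
\]
Letting $f\to0$ gives $L^2/2$ and $(2-1/k)L^2/2$, as required.

\paragraph{Construction for $k=\infty$.}
Let arm 0 be rare. Put $\ell_i=\lceil Le^{f(J-i)}\rceil$ for $0\le i\le J$, and let $l\in\{1,\ldots,\ell_0\}$. Then $R=O(L^2\eps^{2f-1})=o(1/\eps)$. A value $z$ specifies, for each block $j$, a nested sequence
\[
\{1,\ldots,\ell_0\}=S_{j0}\supset S_{j1}\supset\cdots\supset S_{jJ},\qquad |S_{ji}|=\ell_i.
\]
Draw $z^*$ uniformly among these values. Its sets will be revealed one at a time. Let $u$ be its conditional law given the sets revealed so far.

The part of the state with $Z=z$ is $u(z)$ times the following measure. Its heavy masses are those of the common scheme, with the mass $c_j$ spread uniformly over $\{j\}\times S_{jJ}$. For $0\le i<J$ and $l\in S_{ji}\setminus S_{j,i+1}$, the triple $(a,z,(j,l))$ has initial light mass $\kappa c_{aj}/\ell_i$.

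Round $j$ has stages $i=0,\ldots,J-1$. At stage $i$, perform a run of length $i$ on all triples $(a,z,(j,l))$ with $l\in S_{ji}(z)\setminus S_{j,i+1}(z)$. Then reveal $S_{j,i+1}(z^*)$. Each cell is the martingale $u(z)$ times a deterministic nonincreasing sequence, so Lemma~\ref{lem:real} applies.

The light fraction is at most $\kappa J^2$, which gives (i). Property (ii) holds as before. Each light triple is used in one run only, and $\kappa e^{-fi}/\ell_i\ge\eps^{1-f}/(2L)$, which gives (iii).

At stage $i$, the heavy part has $q(\cdot\mid a)=u$ in both arms. By symmetry, $\bar p(\cdot\mid0)$ spreads mass $\rho$ uniformly over $\{j\}\times S_{ji}(z^*)$. The triples of the run thus have weight $\rho(1-\ell_{i+1}/\ell_i)=\rho^2+o(1)$ in each arm. Up to $o(1)$, the amplitudes are $\rho^2\Delta$ for $\IIE$ and $2\rho^2\Delta$ for $\IDE$. The $J^2$ runs have total length $J^2(J-1)/2$, so
\[
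\TV(\IIE)\ge\{\rho^2\Delta-o(1)\}J^3,\qquad \TV(\IDE)\ge\{2\rho^2\Delta-o(1)\}J^3.
\]
Letting $f\to0$ gives $L^3/4$ and $L^3/2$. This completes part (b).

\paragraph{Construction for general $k\ge2$.}
Take $f=1/10$ and $d=\lfloor\log_2\min(k,1/\kappa)\rfloor$, so that $d$ has order $\min(\log2k,L)$. Let $z,l\in\{0,1\}^d$. The rare arm is arm 1 for $\IIE$ and arm 0 for $\IDE$. Mass at level $0$ is uniform in $z$. The heavy mass of block $j$ is uniform on the pairs $(z,(j,z))$ with $z\in S_j$, where initially $S_j=\{0,1\}^d$. In the rare arm, each pair $(z,(j,l))$ with $l\ne z$ has light mass $\kappa^3c_j$. The common arm has no light mass.

Round $j$ has stages $i=1,\ldots,d$. At stage $i$, perform a run of length $\lfloor L\rfloor$ on the light triples of block $j$ with $z,l\in S_j$ and $z_i\ne l_i$. Then halve $S_j$ by fixing its $i$th coordinate with a fair coin, keeping the heavy mass of the block equal to $c_j$. This last operation preserves the conditional mean of every cell, so Lemma~\ref{lem:real} applies.

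We have $R\le1+J/\kappa=o(1/\eps)$. The light fraction is at most $4^d\kappa^3\le\kappa$, which gives (i). In the common arm $x(a,z)=2^{-d}$, and in the rare arm $2^{-d}\eps^{1-f}\le x(a,z)\le2\kappa\le2^{1-d}$. This gives (ii). A light triple is used at most once, at the first coordinate where $z$ and $l$ differ. During its run it keeps mass at least $\kappa^4c_j$, while its arm has mass $O(c_j)$. Since $\eps=\kappa^{10}$, this gives (iii).

In the heavy part of the rare arm, $q(z)$ and $\bar p((j,l))$ are at least $\rho/|S_j|$ for $z,l\in S_j$. Half of these pairs belong to the run, so the amplitude in \eqref{eq:amp} is at least $\rho^2\Delta/2$. There are $Jd$ runs of length $\lfloor L\rfloor$, which gives variation at least a constant times $L^2d$. With the construction for $k=1$, this completes part (a).

\paragraph{Corollary~\ref{cor:rev}.}
Each reversal contributes at least $2\delta$ to the variation, which gives the upper bounds. For the lower bounds, take $f=1/10$ in the constructions above. The amplitudes are then bounded below by an absolute constant, and the signs alternate within each run. Dropping at most one step per run leaves an alternating subchain of the stated order.

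In the mediation constructions, only light triples are ever unbalanced. By (i), $|\tau(\mathsf Kx_n)|=O(\kappa L^2)$. There are $O(L^3)$ steps, so Lemma~\ref{lem:real} gives $\TV(\tau)=O(\kappa L^5)+o(1)\to0$.

\paragraph{Proposition~\ref{prop:ratio}.}
Let $W$ be uniform on $\{1,\ldots,r\}^N$, let $\phi_n$ be its first $n$ coordinates, and let $Z=W$. Let $A$ be a fair coin and $M=(M',M'')$. The component $M'$ equals $W$ with probability $1-1/r$, and is otherwise a fresh uniform string. The component $M''$ is Bernoulli with mean $(1+A)/3$. Let $c(Z,M')$ be the length of the longest common prefix of $Z$ and $M'$, and let $Y$ be Bernoulli with mean
\[
\tfrac12+3\big(M''-\tfrac12\big)\,t_{c(Z,M')}.
\]
All sources of randomness are independent.

The mediator density ratios given $W$ are at most 2, and all mediator probabilities are positive. The exposure is randomized, and $Y(a,m)$ is a function of $Z$ and independent noise. Hence $Y(a,m)$ is independent of $M$ given $(A,Z,\phi_n)$, and the identification conditions hold for every $n$.

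The mean of $M''$ differs by $1/3$ between the arms. Therefore $\IIE_{\phi_n}=\E\,t_{c(Z,G)}$, where $G$ is drawn from the law of $M'$ given $\phi_n$, conditionally independently of $Z$. We have $c(Z,G)=n$ with probability at least $(1-1/r)^2$. Thus $|\IIE_{\phi_n}-t_n|\le4/(3r)$, which is at most $\delta$ for large $r$.

\end{document}
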